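# Fair and Manipulation-Robust Sortition in Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Citizens' assemblies are chosen by a lottery over quota-satisfying panels of $k$ out of $n$ volunteers, and volunteers can misreport their features. Baharav and Flanigan showed that $c$ manipulators can force some selection probability to deviate from $k/n$ by a factor of order $\sqrt c$. They asked for instance-wise guarantees, and for guarantees when collusion is limited to groups of size $s$. We address both questions by analyzing the equilibria of misreporting. We assume that misreports are free and unrestricted, and that every honest volunteer lies on some all-honest valid panel.

We give an algorithm, *Arbitrage*, under which self-interested manipulators repair the pool. Suppose each manipulator maximizes her own chance. In every pure equilibrium, the largest deviation from $k/n$ is within a factor $O(k^4)$ of the best that *any* reports and *any* lottery could achieve. It is also within a factor $12$ of the best achievable with the honest volunteers alone. In all coarse correlated equilibria, the first guarantee still bounds each honest volunteer's probability from below and the manipulators' average from above, and no algorithm avoids a loss of order $k$.

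If only $m$ manipulators are self-interested and the rest are arbitrary, then for fixed $k$, and in the same senses, the $\sqrt c$ term falls to $\sqrt{c/m}$. This is optimal. For groups of size at most $s$ that each promote one member, it falls to $\sqrt s$, however many groups there are.

## 1 Introduction

A citizens' assembly draws its members from a pool of volunteers. Each volunteer reports features such as age, education and political leaning. A *selection algorithm* then draws a panel that meets quotas on these features. Since the pool is skewed, the volunteers' selection probabilities are unequal. Low probabilities undermine *Fairness*. High probabilities reward misreporting, and so undermine *Manipulation Robustness*.

Baharav and Flanigan [2024] discovered that manipulation itself can put these two ideals in conflict. A coalition of $c$ volunteers can misreport so that every lottery has a gap of order $c$ between its highest and lowest probabilities. Their algorithm, Goldilocks, splits this gap evenly. For fixed $k$, and when every type of volunteer keeps $\Omega(n)$ honest members, it holds all probabilities between $\Omega(1/(n\sqrt c))$ and $O(\sqrt c/n)$.

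Two limitations remain. First, their guarantee requires every feature vector in the pool to occur at least $k+c$ times. In each of their nine datasets, some vector occurs at most three times, while $k\ge20$.

Second, their lower bound has almost the whole coalition accept a very low probability in order to lift one member. Yet they report that real manipulators appear to act individually. Accordingly, they close by proposing instance-wise bounds and bounds for small colluding groups.

Independent agents can submit any reports that a coalition can, so separating the two requires an analysis of incentives. This leads to three questions.

***Question 1:*** When each manipulator maximizes her own chance, how close are the equilibrium probabilities to the most equal ones that the instance allows?

***Question 2:*** What changes when manipulators collude in small groups, or when some behave arbitrarily?

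***Question 3:*** Do the answers survive the rounding used to achieve *Transparency*?

### 1.1 Approach and Contributions

**A model with three kinds of agents (Section 2).** There is a set $H$ of honest agents, each of whom lies on an all-honest valid panel. There are also $c$ manipulators, who may report anything. Of these, $m\ge1$ are self-interested and the rest are arbitrary.

We measure a lottery by its largest multiplicative deviation from $k/n$, and use two benchmarks. The first, $\delta(H)$, is the best deviation using honest agents alone. The second, $\delta^*$, is the best deviation for a planner who also chooses the self-interested agents' reports.

**Existence of good solutions (Section 3).** We show that no algorithm avoids a gap of order $c/m$. We then isolate one property of pools that captures both benchmarks.

**Fairness and Manipulation Robustness in equilibrium (Section 4).** Arbitrage knows neither who is honest nor $c$ or $m$. On every reported pool, its deviation is at most twice the optimum. This is the property of Goldilocks on which the worst-case analysis of Baharav and Flanigan rests.

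Our main result, Theorem 2, holds both for $t=\delta^*$ and for $t=\max\{\delta(H),\sqrt{c/m}\}$. In every coarse correlated equilibrium:

- each honest agent has probability at least $(k/n)/O(k^4t)$;
- the self-interested agents have average probability at most $(k/n)\cdot 4kt$;
- if the equilibrium is pure, the deviation of the whole lottery is $O(k^4t)$.

Thus, for fixed $k$, a pure equilibrium is within a constant factor of what the planner could achieve. For groups of size at most $s$ that each promote one member, we may take $t=\max\{\delta(H),\sqrt s\}$.

When all manipulators are self-interested, pure equilibria also have deviation at most $12\,\delta(H)$, with no dependence on $k$ (Theorem 3). Against the benchmark $\delta^*$, every algorithm has an equilibrium that loses a factor of order $k$ (Theorem 4).

**Transparency (Section 5).** An unbiased rounding to a uniform lottery leaves the equilibria unchanged.

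### 1.2 Related Work

Flanigan et al. [2021a] introduced maximally equal selection algorithms, and Flanigan et al. [2021b] studied their rounding. Flanigan et al. [2024] initiated the study of misreporting. More recently, de Azevedo and Gölz [2026] proved asymptotically optimal manipulation bounds for maximum-entropy sortition. These manipulation bounds, like those of Baharav and Flanigan [2024], are worst-case over a coalition's reports. We know of no earlier equilibrium guarantee for this problem. We take the deviation measure and Example 1 from Baharav and Flanigan, whose example builds on Flanigan et al. [2024].

Our main theorem bounds a price of anarchy [Koutsoupias and Papadimitriou 1999], and its proof borrows several ideas. Paying each player at least her marginal contribution to an objective is the principle behind Vetta's [2002] valid utility games. Fixed deviations extend bounds to coarse correlated equilibria, as in Roughgarden [2015]. Our congestion prices resemble those of Kelly et al. [1998], and our rounding is that of Beck and Fiala [1981]. Mixtures of selfish and arbitrary players were studied in other settings by Aiyer et al. [2005], Moscibroda et al. [2006] and Blum et al. [2008].

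## 2 Model

**Pools and panels.** A *pool* $N$ consists of $n$ agents, each with a reported feature vector from a finite set $\mathcal W$. A *valid panel* is a set of $k\ge2$ agents whose reports meet given lower and upper quotas on every feature value. An agent is *eligible* in a pool if she lies on one of its valid panels.

**Lotteries and shares.** A *lottery* is a distribution $d$ over valid panels. A *partial lottery* has total probability at most $1$. Put $u=k/n$. The *share* of agent $i$ is her selection probability in units of $u$:
$$x_i=\frac1u\sum_{K\ni i}d_K .$$
The shares of a lottery sum to $n$, and none exceeds $1/u$. We write $x(A)=\sum_{i\in A}x_i$.

**Deviation.** The *deviation* of an eligible agent is $\max\{x_i,1/x_i\}$. The deviation of a lottery is the largest deviation of an eligible agent. Let $\delta(N)$ be the least deviation of any lottery.

For a sub-pool $B\subseteq N$ containing a valid panel, define $\delta(B)$ using only panels inside $B$ and agents eligible in $B$. The unit remains $u=k/n$. We always have $1\le\delta(B)\le n$. For the upper bound, choose one panel per eligible agent and randomize uniformly among them.

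### 2.1 Manipulation and Equilibrium

The agents are partitioned into a nonempty set $H$ of *honest* agents and a set $C$ of $c$ *manipulators*. Reports are simultaneous, and manipulators may report any vector at no cost. The selection algorithm sees only the reports. We write $x_i(N)$ for the share it gives $i$ in pool $N$.

Let $N^{i\to w}$ be the pool obtained by changing $i$'s report to $w$. When $w$ is agent $p$'s report, we say that $i$ *copies* $p$ and write $N^{i\to p}$.

A set $R\subseteq C$ of $m\ge1$ manipulators is *self-interested*. An **equilibrium** is a random pool $N$ in which honest agents report truthfully and
$$\mathbb E\,x_i(N)\ \ge\ \mathbb E\,x_i(N^{i\to w})\qquad\text{for all }i\in R,\ w\in\mathcal W .$$
Nothing is required of $C\setminus R$. An equilibrium is *pure* if $N$ is deterministic. The definition includes all Nash, correlated and coarse correlated equilibria of the game among $R$. In particular, equilibria exist [Nash 1951].

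### 2.2 Structural Exclusion and Benchmarks

No algorithm can protect an honest agent whom the manipulators have made ineligible. We therefore assume the following throughout.

**Assumption 1.** Every honest agent lies on a valid panel contained in $H$.

This is weaker than the hypotheses of Baharav and Flanigan. They assume that all agents are eligible in the truthful pool and that its smallest vector group has size $n_{\min}\ge k+c$. Every group then keeps at least $k$ honest members, which gives Assumption 1. Choosing one panel per honest agent and averaging within groups also gives $\delta(H)\le\max\{k,\ n/(n_{\min}-c)\}$.

Call a set of agents *$R$-valid* if it is a valid panel for some reports of its members in $R$. The **planner's benchmark** $\delta^*(N,R)$ is the least $t$ such that some distribution over $R$-valid sets gives

- every agent a share of at most $t$, and
- every agent outside $R$ who is eligible in $N$ a share of at least $1/t$.

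When $R=C$, this number does not depend on the manipulators' reports, and we write $\delta^*$. In that case, no algorithm and no behavior, even randomized and coordinated, meets these two conditions with a smaller $t$.

## 3 Existence of Good Solutions

### 3.1 Intuition: Self-Interest Relieves Bottlenecks

**Example 1 (linked groups).** There are two binary features, and each value of each feature must fill exactly $k/2$ seats. Every valid panel then has equally many members reporting $10$ and $01$, so these two groups have the same total share.

If $c-1$ manipulators report $10$ and one reports $01$, the ratio of their average shares is $c-1$. But a manipulator who cares about her own chance would rather join the small group. If $m$ of them do so, the ratio falls to about $c/m$.

This reasoning does not immediately generalize. Copying an agent creates new valid panels, and abandoning one's old report destroys others. An optimal lottery may therefore change in a way that leaves the imitator with little. In a mixed equilibrium, moreover, she does not know which reports will be scarce. Arbitrage is designed to overcome both obstacles.

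### 3.2 Formal Bounds

**Theorem 1 (Lower Bound).** *Fix an even $k\ge4$, integers $c\ge m\ge1$, and $n\ge2c+k+2$ with $n-c$ even. For every algorithm, there is an instance with $\delta(H)\le2$ and an equilibrium with the following property. Some honest agent has expected share $z$, and some $m$ agents have average expected share at least $z\,(c-m+1)/(m+1)$.*

*Proof.* Use the quotas of Example 1. Outside $R$, let one agent $p$ report $01$, let $c-m+1$ agents report $10$, and split the rest evenly between $00$ and $11$. Fix a Nash equilibrium of the game among $R$.

Among those $c-m+1$ agents, let $j$ have the least expected share, $z$. Declare the other $c-m$ to be $C\setminus R$. This choice does not affect the equilibrium. By Example 1, $R\cup\{p\}$ has expected total share at least $z(c-m+1)$. Its $m$ best-off members satisfy the claim.

To see that $\delta(H)\le2$, select $j$ and $p$ together with probability $k/|H|$. Fill the other seats evenly and uniformly from $00$ and $11$. Every honest agent gets share $n/|H|\le2$. ∎

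For the upper bounds, define the *$t$-shortfall* of a partial lottery with shares $y$ to be
$$\sum_{j\text{ eligible}}(1-ty_j)_+ .$$
For $t\ge1$, call $N$ **$(t,m)$-repairable** if it has a partial lottery with total probability at least $1-mtu$, all shares at most $t$, and $t$-shortfall at most $kmt^2$. We call this partial lottery a *witness*.

**Lemma 1.** *$N$ is $(t,m)$-repairable if either (i) $t\ge\delta^*(N,R)$ with $|R|=m$, or (ii) $t\ge\max\{\delta(H),\sqrt{c/m}\}$.*

*Proof.* (i) Since shares average $1$, we have $t\ge1$. Take the planner's distribution and delete all sets that meet $R$. This removes probability at most $mtu$, and the remaining sets are valid in $N$. Agents outside $R$ lose total share at most $(k-1)mt$. The shortfall is therefore at most $(k-1)mt^2+m\le kmt^2$.

(ii) Use a lottery attaining $\delta(H)$. By Assumption 1, honest agents contribute nothing to its shortfall. The shortfall is thus at most $c\le mt^2$. ∎

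## 4 Arbitrage: Manipulation Robustness and Fairness

Arbitrage mixes three components. Ties are broken by any fixed rule.

**Lex** is a lottery that lexicographically minimizes the eligible agents' deviations, sorted in decreasing order. Its deviation is $\delta(N)$.

**Trim** seeks equality among only the agents it uses. Call a lottery *narrow* if its largest share is at most $4k$ times its smallest positive share. Its *value* is
$$\max\Big\{2,\ \max_i x_i,\ \max_{i:\,x_i>0}1/x_i\Big\}.$$
Rank narrow lotteries first by smaller value, and then by larger number of agents with positive share. Trim is a narrow lottery of best rank. One exists because a single panel is narrow, and the narrow lotteries that use a given set of agents form a compact set.

**Market** gives each agent $j$ one divisible ticket. She spends an amount $f(j,K,T)\ge0$ on a valid panel $K\ni j$ at a *level* $T\in\{1,2,4,\dots\}$, subject to $\sum_{K,T}f(j,K,T)\le1$. This puts probability $f(j,K,T)/(nT)$ on $K$, so the result is a partial lottery.

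Agent $p$'s share from level $T$, and her total Market share, are
$$\ell_{p,T}=\frac1{kT}\sum_{K\ni p}\sum_{j\in K}f(j,K,T),\qquad \ell_p=\sum_T\ell_{p,T}.$$
The algorithm chooses all spending so as to maximize the concave function
$$\Phi(f)=\sum_{j,K,T}\frac{f(j,K,T)}{kT}-\sum_p b_p,\qquad\text{where}\quad b_p=\sum_T\frac{(\ell_{p,T}-T)_+^2}{2T}.$$
We call $b_p$ the *penalty* of $p$. No penalty can arise at a level $T\ge n$. Levels beyond the first such $T$ are therefore never useful, and a maximizer exists.

If Market has total probability $\mu$, the algorithm outputs
$$\text{Arbitrage}=\tfrac12\,\text{Lex}+\tfrac1{16}\,\text{Market}+\big(\tfrac12-\tfrac\mu{16}\big)\,\text{Trim}.$$
The weight on Trim lies in $[7/16,\,1/2]$.

**Theorem 2 (Upper Bound).** *On every pool $N$, Arbitrage has deviation at most $2\delta(N)$. Now fix an instance satisfying Assumption 1 and any equilibrium under Arbitrage. Let $t$ satisfy*
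$$t\ \ge\ \min\Big\{\delta^*(N,R),\ \max\{\delta(H),\sqrt{c/m}\}\Big\}$$
*for every pool $N$ in the support of the equilibrium. Then:*

*(a) every honest agent has expected share at least $1/(2^{18}k^4t)$;*

*(b) any $m$ agents, and in particular those in $R$, have average share at most $4kt$;*

*(c) if the equilibrium is pure, the lottery has deviation at most $2^{16}k^4t$.*

*Proof.* We show that $m$ agents cannot all have large shares, while unfairness offers a large share to any imitator. In equilibrium, these two facts limit unfairness.

**Market serves every agent who has an uncongested panel.** Define the *prices*
$$\lambda_{p,T}=(\ell_{p,T}/T-1)_+,\qquad\lambda_T(K)=\sum_{p\in K}\lambda_{p,T}.$$
Then $b_p=\sum_T T\lambda_{p,T}^2/2$.

**Lemma 2.** *Market has the following properties.*

*(i) $\lambda_{p,T}\le1$, so $\ell_{p,T}\le2T$.*

*(ii) If $j$ lies on a valid panel $K$ with $\lambda_T(K)\le1/2$, then she spends her whole ticket at levels at most $2T$. Hence $\ell_j\ge1/(2kT)$.*

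*(iii) Let $t\ge1$. If some partial lottery has all shares at most $t$ and $t$-shortfall $S$, then $\ell(A)\le8t|A|+S/t$ for every set $A$ of agents.*

*Proof.* The derivative of $\Phi$ with respect to $f(j,K,T)$ is $(1-\lambda_T(K))/(kT)$. At an optimum, it is nonnegative for every option in use. This gives (i).

In (ii), $j$ has an option with derivative at least $1/(2kT)>0$. She therefore spends her whole ticket, and only on options whose derivative is at least this large. An option at level $T'$ has derivative at most $1/(kT')$, so these options have $T'\le2T$.

For (iii), let $d$ be the given partial lottery and $y$ its shares. Let $T$ be the level in $[t,2t)$. Let $z_j$ be $j$'s spending at levels at least $T$, and let $Z$ be the total spending at levels above $T$. Levels at least $T$ contribute at most $(\sum_jz_j-Z/2)/(kT)$ to $\Phi$.

Replace all spending at these levels as follows. Agent $j$ spends $\min\{z_j,ty_j\}$ at level $T$, divided among the panels $K\ni j$ in proportion to $d_K$. She then spends at most $t\,d_K/u$ on $K$. Every agent $p$ thus has level-$T$ share at most $ty_p/T\le T$, and there is no penalty at these levels.

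Since $z_j\le1$, the new spending totals at least $\sum_jz_j-S$. Optimality of the original spending gives $Z\le2S$. Hence levels above $T$ give all agents together a share of at most $Z/(2T)\le S/t$. By (i), the other levels give each agent less than $4T<8t$. ∎

**Copying a congested agent is rewarded.**

**Lemma 3.** *For every pool $N$ and all agents $i,p$,*
$$\ell_i(N^{i\to p})+\ell_i(N)\ \ge\ b_p(N).$$

*Proof.* If $p=i$, Lemma 2(i) gives $b_i\le\ell_i/2$. Otherwise put $N'=N^{i\to p}$, and write $\Phi(N)$ and $\Phi(N')$ for the optimal values.

From the optimum for $N$, delete all spending on panels that contain $i$. The first term of $\Phi$ falls by exactly $\ell_i(N)$, no penalty rises, and $i$'s ticket is now unused.

Next, move half of all remaining spending on each panel $K\ni p$ to the panel $K-p+i$, at the same level. This panel is valid in $N'$. Where the spender was $p$, charge the moved half to $i$'s ticket. By Lemma 2(i), both $p$ and $i$ now have share at most $T$ at each level $T$, so neither has a penalty. Therefore
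$$\Phi(N')\ \ge\ \Phi(N)-\ell_i(N)+b_p(N).$$

Conversely, deleting the panels that contain $i$ from the optimum for $N'$ gives feasible spending for $N$. Hence $\Phi(N)\ge\Phi(N')-\ell_i(N')$. Adding the two inequalities proves the lemma. ∎

**Every manipulator can enter Trim.**

**Lemma 4.** *(i) For every sub-pool $B$ containing a valid panel, Trim has value at most $2\delta(B)$.*

*(ii) Every manipulator $i$ can copy some agent $p$ so that Trim has strictly better rank on $N^{i\to p}$ than on $N-i$. Her resulting Trim share $z$ is at least $1/(2\delta(H))$. Moreover, $N$ has a lottery with all shares at most $8kz$.*

*Proof.* (i) Put $\delta=\delta(B)$. A lottery attaining $\delta$ has all its positive shares in $[1/\delta,\delta]$. If $\delta^2\le4k$, it is narrow and we are done.

Otherwise, round it to a uniform lottery over $M=\lceil n/\delta\rceil\le2n/\delta$ panels, using Lemma 7 (Section 5). All shares are then at most $\delta+n/M\le2\delta$. All positive shares are at least $1/(Mu)\ge\delta/(2k)\ge1/\delta$. The rounded lottery is narrow and has value at most $2\delta$.

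(ii) The sub-pool $N-i$ contains $H$, so Trim is defined on it. Let $p$ have the largest Trim share there. This share is at least $1$. After $i$ copies $p$, modify that lottery by substituting $i$ for $p$ with probability $1/2$. The result is narrow, has no larger value, and uses one more agent. Its rank is thus strictly better.

A lottery that omits $i$ is a lottery on $N-i$, and cannot achieve this rank. Hence $z>0$, and (i) gives $z\ge1/(2\delta(H))$.

By narrowness, all Trim shares on $N^{i\to p}$ are at most $4kz$. If $zu\le1/2$, conditioning on $i$'s absence gives a lottery on $N$ with shares at most $8kz$. If $zu>1/2$, every lottery has shares at most $1/u<2z$. ∎

We can now prove the theorem's first claim. Apply Lemma 2(iii) to Lex, with $t=\delta(N)$ and $S=0$, to get $\ell_i\le8\delta(N)$. Together with Lemma 4(i), this shows that for every eligible $i$ and every sub-pool $B$ containing a valid panel,
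$$\frac1{2\delta(N)}\ \le\ x_i(N)\ \le\ \delta(N)+\delta(B).\tag{1}$$
Taking $B=N$ bounds the deviation by $2\delta(N)$.

**No $m$ agents have large shares on average.**

**Lemma 5.** *If $N$ is $(t,m)$-repairable, then Arbitrage gives any $m$ agents a total share of at most $4kmt$.*

*Proof.* If $mtu\ge1/2$, all shares together total $k/u\le2kmt$. So assume $mtu<1/2$. The witness, whose shares we denote by $y$, then has total probability at least $1/2$. We bound the three components in turn.

*Market.* Lemma 2(iii) gives the bound $(8+k)mt$.

*Trim.* Take a maximal family of disjoint valid panels, of size $\nu\le n/k$. Its $k\nu$ members meet every valid panel, so $k\nu\cdot tu\ge1/2$. The uniform lottery on the family has only one positive share, namely $1/(\nu u)\in[1,2kt]$. Thus all Trim shares are at most $2kt$.

*Lex.* Let $v$ be the Lex shares, and put $\tau=4kt$. Define
$$P=\{i:v_i\ge\tau\},\qquad L=\{j\text{ eligible}:v_j\le1/\tau\}.$$
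Since $|P|\le n/\tau$, the witness meets $P$ with probability at most $utn/\tau=1/4$. So some valid panel $K_0$ avoids $P$. Lex meets $L$ with probability at most $un/\tau<1$. So some panel $K_1$ in its support avoids $L$.

Consider moving a small amount of probability from a support panel $K$ that avoids $L$ to a valid panel $K'$ that avoids $P$. No deviation in $P\cup L$ rises, and all other deviations stay below $\tau$. If $K$ meets $P$, or $K'$ meets $L$, then some deviation in $P\cup L$ strictly falls. That would contradict lexicographic optimality.

Taking $K'=K_0$ shows that every support panel meeting $P$ also meets $L$. Hence $v(P)\le k\,v(L)\le k|L|/\tau$.

Taking $K=K_1$ shows that every valid panel meeting $L$ also meets $P$. Hence $y(L)\le k\,y(P)\le kt\,v(P)/\tau$.

The shortfall bound gives $|L|\le t\,y(L)+kmt^2$. Combining these inequalities,
$$v(P)\ \le\ \frac{k^2t^2}{\tau^2}\,v(P)+\frac{k^2mt^2}{\tau}\ =\ \frac{v(P)}{16}+\frac{kmt}4 .$$
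So any $m$ agents have total Lex share at most $m\tau+v(P)\le5kmt$.

Under Arbitrage, their total is at most $\frac52kmt+\frac{8+k}{16}mt+kmt\le4kmt$. ∎

**If one manipulator has no lucrative report, the lottery is fair.**

**Lemma 6.** *Let $N$ be a random pool in which $H$ reports truthfully, and let $V\ge1$. Suppose some manipulator $i$ has $\mathbb E\,x_i(N)\le V$ and $\mathbb E\,x_i(N^{i\to w})\le V$ for all $w$. Then every honest agent has expected share at least $1/(2^{16}k^3V)$. If $N$ is deterministic, the deviation is at most $2^{14}k^3V$.*

*Proof.* An honest agent $p$ has a fixed report, so copying her is a fixed deviation. Since $\ell_i\le16x_i$ in every pool, Lemma 3 gives $\mathbb E\,b_p\le32V$.

Let $T$ be the level in $[2^9k^2V,\,2^{10}k^2V)$. For an honest agent $j$, fix a valid panel $K\subseteq H$ that contains her. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\lambda_T(K)^2\ \le\ \frac{2k}T\sum_{p\in K}\mathbb E\,b_p\ \le\ \frac{64k^2V}{T}\ \le\ \frac18.\tag{2}$$
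By Markov's inequality, $\lambda_T(K)\le1/2$ with probability at least $1/2$. In that event, Lemma 2(ii) gives $x_j\ge1/(32kT)$. Thus $\mathbb E\,x_j\ge1/(64kT)\ge1/(2^{16}k^3V)$.

If $N$ is deterministic, every agent has a fixed report, so (2) holds for every valid panel. By Lemma 2(i) and (ii), no level above $2T$ is used, and every eligible agent has Market share in $[1/(2kT),\,8T]$.

The Trim share $z$ in Lemma 4(ii) is at most $16V/7$. So $N$ has a lottery with all shares at most $8kz\le19kV\le T$. Use it to fill the probability that Market leaves unassigned. The result shows that $\delta(N)\le\max\{2kT,9T\}\le5kT$. By (1), Arbitrage has deviation at most $10kT\le2^{14}k^3V$. ∎

**Concluding the proof.** By Lemma 1, every pool in the support is $(t,m)$-repairable. Lemma 5 then gives (b). In particular, some $i\in R$ has expected share at most $4kt$. By the equilibrium condition, no fixed report gives her more. Lemma 6 with $V=4kt$ gives (a) and (c). ∎

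Lemma 6 has two further consequences.

- It applies away from equilibrium. Take any pool satisfying the condition on $t$ whose deviation exceeds $2^{17}k^4t$. Using $V=8kt$, we see that the worst-off member of $R$ can more than double her share by changing her report.
- In any equilibrium we may take $V=n/m$, since shares sum to $n$. So for fixed $k$ and $m=\Omega(n)$, every honest agent has probability $\Omega(1/n)$, on *every* instance satisfying Assumption 1.

### 4.1 Collusion in Groups of Bounded Size

**Corollary 1.** *Under Assumption 1, partition $C$ into groups of size at most $s$, each of which chooses its members' reports jointly. Fix a coarse correlated equilibrium of the game among the groups under Arbitrage.*

*(i) If each group maximizes the share of one designated member, then Theorem 2(a)–(c) hold with $t=\max\{\delta(H),\sqrt s\}$, where $R$ is the set of designated members.*

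*(ii) If each group maximizes its members' total share, then the conclusions of Lemma 6 hold with $V=4ks\,\delta(H)$.*

*Proof.* There are at least $c/s$ groups, and each can deviate by changing just one member's report. In (i), we therefore have an equilibrium with $m\ge c/s$.

For (ii), every pool is $(\delta(H),c)$-repairable by Lemma 1(ii). Lemma 5 gives
$$x(C)\le4kc\,\delta(H).\tag{3}$$
Some group thus has expected total share at most $V$, and no deviation gives it more. Any of its members satisfies the hypothesis of Lemma 6. ∎

### 4.2 A Guarantee Independent of the Panel Size

**Theorem 3 (Upper Bound).** *Suppose Assumption 1 holds and $R=C$. Every pure equilibrium under Arbitrage has deviation at most $12\,\delta(H)$. Moreover, from any reports, some finite sequence of strictly profitable individual changes leads to deviation at most $12\,\delta(H)$.*

*Proof.* Put $\delta=\delta(H)$. Call a manipulator *satisfied* if her share is at least $7/(32\delta)$. By Lemma 4(ii), any manipulator can become satisfied by copying someone. In a pure equilibrium, all of them are therefore satisfied.

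Suppose all manipulators are satisfied. Mix Arbitrage, with weight $4/5$, and a lottery attaining $\delta(H)$, with weight $1/5$. Manipulators get at least $7/(40\delta)$, and honest agents get at least $1/(5\delta)$. By (1) with $B=H$, nobody gets more than $\frac45\delta(N)+\delta$. Hence
$$\delta(N)\le\max\big\{6\delta,\ \tfrac45\delta(N)+\delta\big\}.$$
This forces $\delta(N)\le6\delta$, so Arbitrage has deviation at most $12\delta$.

For the second claim, repeatedly let an unsatisfied manipulator $i$ make the move of Lemma 4(ii). This is strictly profitable. Her Trim share before the move was zero, since a positive one would have satisfied her. So Trim had the same rank on $N$ as on $N-i$, and the move strictly improves the rank. There are finitely many pools, so the process ends with all manipulators satisfied. ∎

### 4.3 On the Optimality of Arbitrage

For fixed $k$, Theorem 1 shows that parts (a) and (b) of Theorem 2 have the optimal joint dependence on $c/m$. We now show that the term $\sqrt s$ is needed, and so is a polynomial dependence on $k$.

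**Theorem 4 (Lower Bound).**

*(i) Fix an even $k\ge4$, an $s\ge5$, and an algorithm with deviation at most $\rho\,\delta(N)$ on every pool. There is an instance with $\delta(H)\le2$ and a single group of size $s$ whose designated member has expected share at least $\sqrt{s-1}/\rho$ in every equilibrium of the game in Corollary 1(i).*

*(ii) Fix $k=6r+1$ with $r\ge1$. There is an instance satisfying Assumption 1, with $R=C$ and $\delta^*\le2$, in which every algorithm has a Nash equilibrium giving some honest agent expected share at most $6/k$.*

*Proof.* (i) Use the quotas of Example 1. Take $n$ large with $n-s$ even, and split $H$ evenly between $00$ and $11$. Let the designated member report $01$ and her partners report $10$.

Select her together with a uniformly random partner with probability $u\sqrt{s-1}$, and fill the other seats evenly and uniformly. Her share is $\sqrt{s-1}$, each partner's is $1/\sqrt{s-1}$, and honest shares lie in $[1,2]$. So $\delta(N)\le\sqrt{s-1}$.

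The algorithm must therefore give each partner at least $1/(\rho\sqrt{s-1})$. By Example 1, the designated member gets at least $\sqrt{s-1}/\rho$. The group does no worse in equilibrium.

(ii) Use three features with values $0,1,2$. The quotas require exactly the feature counts of a panel with one member of type $012$ and $2r$ members of each constant type $000,111,222$. For some $g\ge2r$, let $H$ have $g$ agents of each of these four types, and let $|R|=2g$.

The planner can uniformly choose $r+1$ agents of type $012$, $r$ of each constant type, and $2r$ agents of $R$. Half of the last report $120$ and half report $201$, which meets the quotas. All shares equal $6r/k$ or $6(r+1)/k$, so $\delta^*\le2$.

We claim that a valid panel with at most one member of a new type has no such member, and has exactly one member of type $012$. Constant types contribute the same values to all three features, so we may discard them.

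If the panel has no $012$, the differences between the features' counts force the single remaining member to be $012$, which is a contradiction. Otherwise, discard one $012$ too. The remaining members must have the same multiset of values in each feature.

If they include another $012$, that multiset contains $0$, $1$ and $2$. But their first feature takes at most two values, which is again a contradiction. If only a member of a new type remains, her type must be constant, so it is not new. This proves the claim.

Restrict $R$ to the four honest types, and take a Nash equilibrium. By the claim, a deviation to any other type yields share zero. So this is also an equilibrium of the unrestricted game. Each panel has only one seat for type $012$, so some honest agent has probability at most $1/g$. Since $n=6g$, her share is at most $6/k$. ∎

## 5 Arbitrage: Manipulation Robustness, Fairness, and Transparency

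For Transparency, organizers publish a list of $M$ panels, possibly with repetitions, and publicly draw one uniformly. We use an unbiased form of the Beck–Fiala rounding that Flanigan et al. [2021b] applied to this task. We include the standard proof.

**Lemma 7.** *Any lottery can be randomly rounded to a uniform lottery over $M$ panels so that every share is preserved in expectation and changes by at most $n/M$.*

*Proof.* Start from the weights $Md_K$. Call a panel *floating* if its weight is not an integer, and let $F$ be the number of floating panels. Since the weights sum to $M$, we have $F\ne1$. Call an agent *heavy* if she lies on more than $k$ floating panels.

While $F\ge2$, there is a nonzero change to the floating weights that preserves their total and each heavy agent's total. If $F>k+1$, this is because there are at most $1+kF/(k+1)<F$ constraints. If $F\le k+1$, a heavy agent lies on all floating panels, so there is only one distinct constraint.

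Move in this direction or its opposite until some floating weight becomes an integer. Choose the direction at random so that the expected move is zero, and repeat. Once an agent stops being heavy, at most $k$ of her weights change, each by at most $1$. Her share therefore changes by at most $k/(Mu)=n/M$. ∎

**Corollary 2.** *Rounding Arbitrage by Lemma 7, after reports are submitted, preserves its selection probabilities and hence its equilibria. If the unrounded deviation is at most $\Delta$ and $M\ge2n\Delta$, the published list has deviation at most $2\Delta$.*

*Proof.* Shares are preserved in expectation, and each moves by at most $1/(2\Delta)$. ∎

For example, in a pure equilibrium with $R=C$, a list of $\lceil24n\,\delta(H)\rceil$ panels has deviation at most $24\,\delta(H)$.

## 6 Discussion

For fixed $k$, the conflict that manipulation creates between Fairness and Manipulation Robustness is governed by the number of manipulators per self-interested manipulator. Misreporting still harms representation, because quotas are met only on reported features. Inequality (3) limits this harm: whatever they report, manipulators hold at most $4k^2c\,\delta(H)/n$ seats in expectation.

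Several limitations remain.

- We do not prove that pure equilibria exist. In mixed equilibria, we bound the average of any $m$ shares from above, rather than each share.
- The factor lost against the planner lies between $\Omega(k)$ and $O(k^4)$. At realistic panel sizes, the constants in Theorem 2(a) and (c) are too large to be informative.
- We make no running-time claim and report no experiments. Trim is a nonconvex optimization. For parts (a) and (b) it can be replaced by a lottery minimizing the largest share, since those parts use only the upper bound on its shares.
- Our proofs rely on manipulators being able to copy other agents' reports. They do not cover features that organizers can verify.

Finally, we do not know whether Goldilocks itself has similar equilibrium guarantees.

## References

- A. Aiyer, L. Alvisi, A. Clement, M. Dahlin, J.-P. Martin and C. Porth. 2005. BAR fault tolerance for cooperative services. *SOSP*.
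- C. Baharav and B. Flanigan. 2024. Fair, manipulation-robust, and transparent sortition. *EC*. arXiv:2406.15009.
- J. Beck and T. Fiala. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3(1).
- A. Blum, M. Hajiaghayi, K. Ligett and A. Roth. 2008. Regret minimization and the price of total anarchy. *STOC*.
- G. de Azevedo and P. Gölz. 2026. Maximally random sortition. arXiv:2604.02712.
- B. Flanigan, P. Gölz, A. Gupta, B. Hennig and A. Procaccia. 2021a. Fair algorithms for selecting citizens' assemblies. *Nature* 596.
- B. Flanigan, G. Kehne and A. Procaccia. 2021b. Fair sortition made transparent. *NeurIPS*.
- B. Flanigan, J. Liang, A. Procaccia and S. Wang. 2024. Manipulation-robust selection of citizens' assemblies. *AAAI*.
- F. Kelly, A. Maulloo and D. Tan. 1998. Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society* 49(3).
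- E. Koutsoupias and C. Papadimitriou. 1999. Worst-case equilibria. *STACS*.
- T. Moscibroda, S. Schmid and R. Wattenhofer. 2006. When selfish meets evil: Byzantine players in a virus inoculation game. *PODC*.
- J. Nash. 1951. Non-cooperative games. *Annals of Mathematics* 54(2).
- T. Roughgarden. 2015. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62(5).
- A. Vetta. 2002. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. *FOCS*.
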